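\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{Multi-Label Learning by Moments:\\ A Corrected Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Dasgupta's convergence theorem for learning the words and labels of a text corpus by the method of moments. Read literally, the theorem is false: its moment estimates are biased, and no estimator attains its dependence on document length. We state as an assumption the conventions that its proof adopts, and under them we prove all three of its bounds with the printed constants and failure probability. A standard correction of the counts makes the assumption true in the generative model, with the length factors equal to one. The original proof relies on the analysis of the robust tensor power method. We replace that analysis by one contraction estimate in a weighted maximum norm. The argument is self-contained, needs fewer samples, and gives smaller errors.
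\end{abstract}

\section{Introduction}

In multi-label learning each document carries a set of labels, chosen from a very large collection. Dasgupta \cite{D} models the words and labels by a mixture with $K$ latent states and estimates it from three moments. His Theorem 1 bounds the error of every parameter by an explicit multiple of $1/\sqrt N$, where $N$ is the number of documents. Its proof perturbs the whitening matrix, its pseudo-inverse and two whitened tensors in turn. It then quotes the hardest step, the analysis of the robust tensor power method by Anandkumar et al.\ \cite{MoM}, which follows random restarts through several phases of convergence and controls the errors left by deflation.

There are other treatments of that step. Mu, Hsu and Goldfarb \cite{MHG} analyze successive best rank-one approximations, again with a deflation lemma. Auddy and Yuan \cite{AY} obtain sharp perturbation bounds by an induction over the components. Belkin, Rademacher and Voss \cite{BRV} treat a wider class of iterations, using random jumps. Ge and Ma \cite{GM} and Kileel, Klock and Pereira \cite{KKP} locate the local maxima of related objectives near the true components.

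We show that much less is needed here. It is known from \cite{MoM} that the noiseless power iteration squares suitably weighted coordinates. Since the mixing weights sum to one, the maximum norm in these coordinates dominates the Euclidean norm. The noisy iteration is therefore a contraction on each of $K$ cubes, and this gives all the components at once, with no deflation and no induction. The noise condition for this argument involves the smallest mixing weight, so it does not supersede the general results above, but it follows from the sample size assumed in \cite{D}. The rest of the proof uses one nearly orthogonal $K\times K$ matrix and one tail bound. We quote only Weyl's inequality, McDiarmid's inequality and Banach's fixed point theorem.

The statement in \cite{D} cannot be proved word for word, as the counterexamples of Section \ref{sec:counter} show. What we prove is its full conclusion under Assumption \ref{as}, which the original proof uses but the original statement omits.

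\section{Latent Variable Model}

\subsection{Generative Model}

There are $D$ words and $L$ labels. Each document independently draws a state $h\in\{1,\dots,K\}$ with $P[h=k]=\pi_k>0$. Given $h=k$, its words are drawn from $\mu_k\in\R^D$ and its labels from $\gamma_k\in\R^L$, all independently. The numbers of words and labels may vary between documents, and are treated as fixed. The probability vectors $\mu_1,\dots,\mu_K$ are linearly independent. We write
\[
\lambda_k=\pi_k^{-1/2}\ge1,\qquad \Lambda=\max_k\lambda_k .
\]

\subsection{Moment Formulation}

The joint distributions of two words, of three words, and of a label with two words are
\[
M_2=\sum_k\pi_k\,\mu_k\otimes\mu_k,\qquad
M_3=\sum_k\pi_k\,\mu_k^{\otimes3},\qquad
M_{2L}=\sum_k\pi_k\,\gamma_k\otimes\mu_k\otimes\mu_k .
\]
The nonzero eigenvalues of $M_2$ are $1\ge\sigma_1\ge\dots\ge\sigma_K>0$.

We view a tensor $T$ as a trilinear form, and $T(A,A,A)$ is the form $(a,b,c)\mapsto T(Aa,Ab,Ac)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|T\|$ is the supremum of $T(a,b,c)$ over unit vectors. By Cauchy--Schwarz it is at most the Frobenius norm $\|\cdot\|_F$.

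\subsection{Parameter Extraction}

An eigenpair of a symmetric tensor $T$ is a pair $(\lambda,u)$ with $\|u\|=1$ and $T(\cdot,u,u)=\lambda u$. Even without noise, the whitened third moment has $2^K-1$ eigenpairs with $\lambda>0$, and the algorithm of \cite{D} does not say which $K$ to take. We make the usual choice. Note that $\lambda$ is an eigenvalue of the matrix $T(u,\cdot,\cdot)$. We call the pair \emph{stable} if $\lambda>0$ and the other $K-1$ eigenvalues of this matrix are at most $\lambda/2$. This is the second order condition for a local maximum of $T(u,u,u)$ on the sphere. Its strict form is the negative stability of Kolda and Mayo \cite{KM}.

\section{Moment Estimation}\label{sec:est}

\begin{algo}[\cite{D}]\label{alg}
Start from estimates $\hat M_2,\hat M_3,\hat M_{2L}$.
\begin{enumerate}
\item Let the diagonal matrix $\Sigma$ hold the $K$ largest eigenvalues of $\hat M_2$, and let $\Omega$ hold orthonormal eigenvectors for them. Put $\hat W=\Omega\Sigma^{-1/2}$ and $\hat W^\dagger=\Omega\Sigma^{1/2}$.
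\item Find the stable eigenpairs $(\hat\lambda_k,\hat u_k)$ of $\hat T=\hat M_3(\hat W,\hat W,\hat W)$.
\item Return $\hat\mu_k=\hat\lambda_k\hat W^\dagger\hat u_k$, \ $\hat\gamma_k=\hat M_{2L}(\cdot,\hat W\hat u_k,\hat W\hat u_k)$ \ and \ $\hat\pi_k=\hat\lambda_k^{-2}$.
\end{enumerate}
\end{algo}

As in \cite{D}, the bounds concern these estimates before they are rescaled to sum to one. The factor $\hat\lambda_k$ in $\hat\mu_k$ appears in Section 2.3 of \cite{D} but is dropped in its pseudocode. Without it one estimates $\sqrt{\pi_k}\mu_k$, and \eqref{eq:unscaled} below covers that version too.

\begin{assumption}\label{as}
For $p\in\{2,3,2L\}$,
\[
\hat M_p=\frac1{Nd_p}\sum_{i=1}^NS_{i,p},\qquad \Ex\hat M_p=M_p,\qquad \|S_{i,p}\|_F\le1 .
\]
Here $S_{i,p}$ is a nonnegative array, symmetric in its word indices, that depends only on document $i$. The $d_p$ are positive constants with $1\le d_2\le d_3$.
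\end{assumption}

\paragraph{The original conventions.} In \cite{D} the three arrays are $x_i\otimes x_i$, $x_i^{\otimes3}$ and $y_i\otimes x_i\otimes x_i$, where $x_i$ and $y_i$ are the word and label vectors of document $i$. The normalizers $d_2,d_3,d_{2L}$, written there as $\tilde d_{2s},\tilde d_{3s},\tilde d_{ls}$, are the sample means of $nnz(x_i)^2$, $nnz(x_i)^3$ and $nnz(x_i)^2nnz(y_i)$. Since $nnz$ counts nonzero entries, $1\le d_2\le d_3$. Appendix C of \cite{D} takes $\|x_i\|,\|y_i\|\le1$, replaces the normalizers by their expectations, and identifies the normalized expected arrays with $M_p$. These three steps give Assumption \ref{as}.

\paragraph{Corrected counts.} Those steps are not valid for binary vectors drawn from the generative model, but the standard estimates \cite{MoM} do satisfy the assumption. Suppose that each document has at least three words and one label. Let $S_{i,2}$ and $S_{i,3}$ be the empirical distributions of the words at ordered pairs and triples of \emph{distinct positions} in document $i$. Let $S_{i,2L}$ be the tensor product of its empirical label distribution with $S_{i,2}$. These are probability arrays, so their Frobenius norms are at most one, and they are unbiased by conditional independence. Thus Assumption \ref{as} holds with $d_2=d_3=d_{2L}=1$.

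\section{Convergence Bound on Parameters}

\begin{theorem}\label{thm}
Let Assumption \ref{as} hold. For $\delta\in(0,1)$ put $\varepsilon_1=1+\sqrt{\log(1/\delta)/2}$ and $\varepsilon_2=1+\sqrt{\log(2/\delta)/2}$, and suppose that
\begin{equation}\label{eq:n3}
N\ge10^4K^2\left(\frac{10}{d_2\sigma_K^{5/2}}+\frac{2\sqrt2}{d_3\sigma_K^{3/2}}\right)^2\varepsilon_1^2 .
\end{equation}
With probability at least $1-\delta$, Algorithm \ref{alg} finds exactly $K$ stable eigenpairs, and they can be numbered so that for all $k$,
\begin{align}
\|\mu_k-\hat\mu_k\|&\le\left(\frac{160\sqrt{\sigma_1}}{d_2\sigma_K^{5/2}}+\frac{32\sqrt{2\sigma_1}}{d_3\sigma_K^{3/2}}+\frac{4\sqrt{\sigma_1}}{d_2\sigma_K}\right)\frac{\varepsilon_1}{\sqrt N},\label{eq:mu}\\
\|\gamma_k-\hat\gamma_k\|&\le\left(\frac{160}{d_2\sigma_K^{7/2}}+\frac{32\sqrt2}{d_3\sigma_K^{5/2}}+\frac{2+2\sqrt2}{d_2\sigma_K^2}\right)\frac{2\varepsilon_1}{\sqrt N}+\frac{8\varepsilon_2}{d_{2L}\sigma_K\sqrt N},\label{eq:gamma}\\
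|\pi_k-\hat\pi_k|&\le\left(\frac{200}{\sigma_K^{5/2}}+\frac{40\sqrt2}{\sigma_K^{3/2}}\right)\frac{\varepsilon_1}{d_3\sqrt N}.\label{eq:pi}
\end{align}
More precisely, put
\[
\rho=\frac{\varepsilon_1}{\sqrt N},\qquad
\epsilon=\left(\frac{10\Lambda}{d_2\sigma_K}+\frac{2\sqrt2}{d_3\sigma_K^{3/2}}\right)\rho .
\]
Then \eqref{eq:n3} can be weakened to $\Lambda\epsilon\le1/20$, and \eqref{eq:mu}--\eqref{eq:pi} can be strengthened to
\begin{equation}\label{eq:sharp}
\|\mu_k-\hat\mu_k\|\le16\sqrt{\sigma_1}\,\epsilon,\qquad
\|\gamma_k-\hat\gamma_k\|\le20\epsilon+\frac{3\rho}{d_{2L}\sigma_K},\qquad
|\pi_k-\hat\pi_k|\le16\epsilon .
\end{equation}
\end{theorem}

The bounds \eqref{eq:mu}--\eqref{eq:pi} are those of \cite{D}. Condition \eqref{eq:n3} is its condition $N\ge n_3$ with the unspecified constant made explicit, and its conditions $N\ge n_1,n_2$ are not needed. With the corrected counts, every error in \eqref{eq:sharp} is $O(\varepsilon_1\sigma_K^{-3/2}N^{-1/2})$. Appendices \ref{app:vec}--\ref{app:end} contain the proof.

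\section{Counterexamples to the Literal Statement}\label{sec:counter}

In this section $x_i$ and $y_i$ are the binary vectors of \cite{D}, and the $d_p$ are its sample means.

\paragraph{The original counts are biased.} Take $K=1$, $\mu_1=(2/3,1/3)$ and three words per document. The estimate $\sum_ix_ix_i^\top/(Nd_2)$ converges almost surely to $\frac1{81}\left(\begin{smallmatrix}26&18\\18&19\end{smallmatrix}\right)$, and $\mu_1$ is not an eigenvector of this matrix. Since $\hat\mu_1$ is a multiple of the leading eigenvector of the estimate, its error does not tend to zero, however it is scaled.

\paragraph{No estimator attains the original length factors.} Take $K=L=2$ and $D=m+2$, with $m$ words and one label per document. Let $\nu$ be uniform on the last $m$ words of the vocabulary, and put
\[
\pi=(a,1-a),\quad \mu_1=be_1+(1-b)\nu,\quad \mu_2=\tfrac12(e_2+\nu),\quad \gamma_1=(c,1-c),\quad \gamma_2=(0,1).
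\]
Compare the model $a=b=c=1/2$ with a model in which one of $a,b,c$ is raised by $t=1/(10\sqrt{mN})$. The affected parameter moves by at least $t$ under either matching of the states.

In both models the leading $2\times2$ block of $M_2$ shows that $\sigma_2\ge1/10$. The expected number of distinct words in a document is at least $m(1-e^{-0.4})>m/4$. So all $d_p$ exceed $m^2/16$ with probability tending to one as $N\to\infty$. For $\delta=1/4$, the right sides of \eqref{eq:mu}--\eqref{eq:pi} are then at most $C/(m^2\sqrt N)$, with $C$ absolute. Fix $m$ so that this is less than $t/2$. The sample size conditions hold for large $N$. An estimator obeying the bound on the affected parameter would now identify each model with probability at least $3/4-o(1)$. The two laws of the corpus would have total variation distance at least $1/2-o(1)$.

However, the corpus can be generated from $mN$ tosses of a coin of bias $1/2$ or $1/2+t$, together with randomness common to both models. The Kullback--Leibler divergence is thus at most $4t^2mN=0.04$, and Pinsker's inequality bounds the distance by $\sqrt{0.02}<1/2$. Hence each of the three bounds fails for every estimator.

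\section{Conclusion}

The guarantee of \cite{D} holds with its printed constants once its conventions are made hypotheses. For the generative model itself, it holds with corrected counts and without the length factors. In both cases the tensor step reduces to the fact that squaring contracts a small interval around zero.

\appendix

\section{Matrix Norms}\label{app:vec}

Assume that $\Lambda\epsilon\le1/20$, and work on the event
\begin{equation}\label{eq:event}
\|\hat M_p-M_p\|_F\le\sqrt6\,\rho/d_p\qquad\text{for all }p\in\{2,3,2L\}.
\end{equation}
Appendix \ref{app:tail} bounds its probability. Recall Weyl's inequality: the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference, and so do the ordered singular values.

Put $H=[\sqrt{\pi_1}\mu_1|\cdots|\sqrt{\pi_K}\mu_K]$ and $\Delta=\sum_k\lambda_ke_k^{\otimes3}$. Then
\[
M_2=HH^\top,\qquad M_3=\Delta(H^\top,H^\top,H^\top),\qquad \|H\|=\sqrt{\sigma_1},\qquad \|\Delta\|=\Lambda .
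\]
Let $\alpha=2.5\rho/(d_2\sigma_K)$, so that $\alpha\le\epsilon/(4\Lambda)\le1/80$. By Weyl's inequality, the $K$th eigenvalue of $\hat M_2$ is at least $(1-\alpha)\sigma_K$. Hence $\hat W$ is defined and $\|\hat W\|\le1.01/\sqrt{\sigma_K}$. The $K\times K$ matrix $B=H^\top\hat W$ satisfies
\[
\|B^\top B-I\|=\|\hat W^\top(M_2-\hat M_2)\hat W\|\le\alpha .
\]
Its singular values are thus within $\alpha$ of $1$. Replacing them by $1$ gives an orthogonal $V$ with $\|B-V\|\le\alpha$, which is the usual alignment of whitening matrices \cite{HK}. Multiplying $\hat W$ and $\hat W^\dagger$ on the right by $V^\top$ rotates the $\hat u_k$ and changes no output. We may therefore assume that $\|B-I\|\le\alpha$. Since $\hat T=\Delta(B,B,B)+(\hat M_3-M_3)(\hat W,\hat W,\hat W)$ and $(1+\alpha)^3-1\le4\alpha$,
\begin{equation}\label{eq:T}
\|\hat T-\Delta\|\le4\alpha\Lambda+\frac{1.01^3\sqrt6\,\rho}{d_3\sigma_K^{3/2}}\le\epsilon .
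\end{equation}

\section{Tensor Eigenpairs}

\begin{lemma}\label{lem}
Let $\hat T=\Delta+E$ be symmetric, with $\|E\|\le\epsilon$ and $\Lambda\epsilon\le1/20$. Then $\hat T$ has exactly $K$ stable eigenpairs, and in a suitable order they satisfy
\begin{equation}\label{eq:pairs}
\|\hat u_k-e_k\|\le8\epsilon/\lambda_k,\qquad|\hat\lambda_k-\lambda_k|\le5\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Give $u\in\R^K$ the coordinates $z_j=\lambda_ju_j$. Because $\sum_j\pi_j=1$,
\begin{equation}\label{eq:key}
\|u\|^2=\sum_j\pi_jz_j^2\le\|z\|_\infty^2 .
\end{equation}
In these coordinates the map $u\mapsto\hat T(\cdot,u,u)$ becomes
\[
F_j(z)=z_j^2+R_j(z,z),\qquad R_j(z,z')=\lambda_jE(e_j,u,u').
\]
Each $R_j$ is symmetric and bilinear, and $|R_j(z,z')|\le\|z\|_\infty\|z'\|_\infty/20$ by \eqref{eq:key}.

\emph{One eigenvector for each cube.} Let $C_k=\{z:z_k=1,\ |z_j|\le1/4\text{ for }j\ne k\}$. On $C_k$ we have $F_k\ge0.95$ and $|F_j|\le1/16+1/20$ for $j\ne k$. So $G=F/F_k$ maps $C_k$ into itself. Take $z,z'\in C_k$ and put $t=\|z-z'\|_\infty$. For every $j$, including $j=k$,
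\[
|F_j(z)-F_j(z')|\le|z_j^2-z_j'^2|+|R_j(z+z',z-z')|\le0.6\,t .
\]
Hence for $j\ne k$,
\[
|G_j(z)-G_j(z')|=\frac{\bigl|F_j(z)-F_j(z')-G_j(z')\bigl(F_k(z)-F_k(z')\bigr)\bigr|}{F_k(z)}\le\frac{1.25\cdot0.6\,t}{0.95}\le0.8\,t .
\]
By Banach's theorem $G$ has a unique fixed point in $C_k$. Equivalently, exactly one eigenpair has its $z$ on a positive ray through $C_k$, and its eigenvalue is positive. Different $k$ give different pairs.

\emph{These are the stable pairs.} Let $(\lambda,u)$ be any eigenpair with $\lambda>0$, and choose $k$ with $|z_k|=\|z\|_\infty=:m$. By \eqref{eq:key}, $m\ge1$. The equation $\lambda z_k=F_k(z)$ gives $z_k=m$ and $\lambda\ge0.95m$. The matrix $\hat T(u,\cdot,\cdot)$ is within $\epsilon\le m/20$ of $\diag(z)$. So its second largest eigenvalue, if $K>1$, is within $m/20$ of $\max_{j\ne k}z_j$.

If $z/m\in C_k$, that eigenvalue is at most $0.3m<\lambda/2$, and the pair is stable. Conversely, if the pair is stable, then $\lambda-z_j\ge\lambda/2-m/20\ge0.4m$ for all $j\ne k$. The eigenvector equation reads
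\begin{equation}\label{eq:eig}
(\lambda-z_j)u_j=E(e_j,u,u),
\end{equation}
and $\|E(\cdot,u,u)\|\le\epsilon$. Therefore $\tau:=(\sum_{j\ne k}u_j^2)^{1/2}\le2.5\epsilon/m$. In particular $|z_j|\le\Lambda\tau\le1/8$ for $j\ne k$, so $z/m\in C_k$.

\emph{Their errors.} For a stable pair $\tau\le1/8$, so $u_k\ge0.99$. A chord is no longer than the tangent of its angle, and $m=\lambda_ku_k$. Thus $\|u-e_k\|\le\tau/u_k\le3\epsilon/\lambda_k$. Finally, \eqref{eq:eig} with $j=k$ gives
\[
|\lambda-\lambda_k|\le|\lambda-z_k|+\lambda_k(1-u_k)\le\epsilon/0.99+3\epsilon\le5\epsilon.\qedhere
\]
\end{proof}

\section{Tail Inequality}\label{app:tail}

We apply a standard argument \cite{HKZ} to all three moments together. Stack $S_{i,2},S_{i,3},S_{i,2L}$ into one vector $Z_i$. It is nonnegative and $\|Z_i\|^2\le3$, so any two of its values are at most $\sqrt6$ apart. Let $f=\|\frac1N\sum_i(Z_i-\Ex Z_i)\|$. By independence, $\Ex f\le(\Ex f^2)^{1/2}\le\sqrt{3/N}$.

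McDiarmid's inequality \cite{McD} concerns a function of $N$ independent variables that changes by at most $c$ when one variable changes. With probability at least $1-\delta$, such a function exceeds its mean by at most $c\sqrt{N\log(1/\delta)/2}$. Taking $c=\sqrt6/N$ gives $f\le\sqrt6\,\rho$. Since $f^2=\sum_pd_p^2\|\hat M_p-M_p\|_F^2$, the event \eqref{eq:event} has probability at least $1-\delta$.

\section{Completing the Proof}\label{app:end}

By \eqref{eq:T}, Lemma \ref{lem} applies. Fix $k$, put $w=\hat W\hat u_k$, and write $H^\top w=B\hat u_k=e_k+r$. Then
\[
\|r\|\le\alpha+8\epsilon/\lambda_k\le8.25\,\epsilon/\lambda_k,\qquad|\hat\lambda_k-\lambda_k|\le5\epsilon\le1/4 .
\]

\emph{Words.} Since $\hat W^\dagger=\hat M_2\hat W$ and $M_2w=H(e_k+r)$,
\begin{equation}\label{eq:unscaled}
\|\hat W^\dagger\hat u_k-\sqrt{\pi_k}\mu_k\|=\|(\hat M_2-M_2)w+Hr\|\le\alpha\sqrt{\sigma_K}+\sqrt{\sigma_1}\|r\|\le8.5\sqrt{\sigma_1}\,\epsilon/\lambda_k .
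\end{equation}
As $\mu_k=\lambda_kHe_k$ and $\hat\lambda_k\le1.25\lambda_k$, we get $\|\hat\mu_k-\mu_k\|\le(1.25\cdot8.5+5)\sqrt{\sigma_1}\,\epsilon\le16\sqrt{\sigma_1}\,\epsilon$.

\emph{Labels.} We have $M_{2L}(\cdot,w,w)=\sum_j(e_k+r)_j^2\gamma_j=\gamma_k+2r_k\gamma_k+\sum_jr_j^2\gamma_j$, and $\|\gamma_j\|\le1$. Hence
\[
\|\hat\gamma_k-\gamma_k\|\le2\|r\|+\|r\|^2+\|\hat M_{2L}-M_{2L}\|\,\|w\|^2\le20\epsilon+\frac{3\rho}{d_{2L}\sigma_K}.
\]

\emph{Weights.} Since $\lambda_k\ge1$ and $\hat\lambda_k\ge3/4$,
\[
|\hat\pi_k-\pi_k|=|\hat\lambda_k-\lambda_k|\left(\frac1{\lambda_k\hat\lambda_k^2}+\frac1{\lambda_k^2\hat\lambda_k}\right)\le5\epsilon\left(\frac{16}9+\frac43\right)\le16\epsilon .
\]
This proves \eqref{eq:sharp}.

\emph{The original form.} The vector $v=H(H^\top H)^{-1}e_k$ has $\|v\|\le\sigma_K^{-1/2}$ and $H^\top v=e_k$, so $\lambda_k=\mu_k^\top v=M_3(v,v,v)$. Now $\|\mu_k\|\le1$, and $\|M_3\|\le1/d_3$ by Assumption \ref{as}. Thus $\Lambda\le\sigma_K^{-1/2}$ and $\Lambda\le\sigma_K^{-3/2}/d_3$. With $d_2\ge1$, these give respectively
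\begin{equation}\label{eq:two}
\epsilon\le\left(\frac{10}{d_2}+\frac{2\sqrt2}{d_3}\right)\frac{\rho}{\sigma_K^{3/2}},\qquad
\epsilon\le\left(\frac{10}{\sigma_K^{5/2}}+\frac{2\sqrt2}{\sigma_K^{3/2}}\right)\frac{\rho}{d_3}.
\end{equation}
Substitute them into \eqref{eq:sharp}, and use $\sigma_K\le1$ and $\varepsilon_1\le\varepsilon_2$. The first yields \eqref{eq:mu} and \eqref{eq:gamma}, and the second yields \eqref{eq:pi}. Lastly, \eqref{eq:n3} implies $\rho\le d_2\sigma_K^{5/2}/(1000K)$. As $d_3\ge d_2$, the first bound in \eqref{eq:two} then gives $\epsilon\le\sigma_K/(75K)$, and so $\Lambda\epsilon\le1/20$. Theorem \ref{thm} follows.\qed

\section{Finding the Eigenpairs}

This section is not needed for Theorem \ref{thm}. Appendix \ref{app:end} uses the eigenpairs only through \eqref{eq:pairs}, where we kept the constants $8$ and $5$ of \cite{MoM}. The error bounds therefore hold for any solver of that accuracy, including a successful run of the robust power method.

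The contraction also gives an efficient solver directly. As in \cite{AGJ}, we start the iteration $u\mapsto\hat T(\cdot,u,u)/\|\hat T(\cdot,u,u)\|$ from a random slice: draw a standard Gaussian $g\in\R^K$ and try each eigenvector of $\hat T(g,\cdot,\cdot)$. Assume \eqref{eq:n3} and \eqref{eq:event}. Since $\sigma_K\le\Lambda^{-2}\le1/K$, we have $\epsilon\le1/(75K^2)$.

Fix $k$. By Markov's inequality and the bound $1/\sqrt{2\pi}$ on the Gaussian density, with probability at least $1-\frac14-\frac15>\frac12$,
\[
\|g\|\le2\sqrt K\qquad\text{and}\qquad|\lambda_jg_j-\lambda_kg_k|\ge\frac{\lambda_j}{4K}\quad\text{for all }j\ne k .
\]
The slice is then within $1/(32K)$ of $\diag(\lambda_jg_j)$, so it has an eigenvalue $\theta$ within $1/(32K)$ of $\lambda_kg_k$. A unit eigenvector $u$ for $\theta$ satisfies $|\lambda_jg_j-\theta|\,|u_j|\le1/(32K)$. Hence $|z_j|\le1/4$ for $j\ne k$, and $|z_k|\ge1$ by \eqref{eq:key}. Thus $z/z_k\in C_k$, and after $t\ge1$ steps the iterate is within $\lambda_k0.8^t$ of $\hat u_k$.

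Good starts can be recognized. After one step, accept $u$ if the second singular value of $\hat T(u,\cdot,\cdot)$ is at most $0.18$ times the first. These singular values are within $\|z\|_\infty/20$ of the two largest $|z_j|$. So an accepted $u$ has $z/z_k\in C_k$ for some $k$, and a good start is accepted because $|G_j|\le0.12$ on $C_k$ for $j\ne k$. We draw slices until $K$ nearly orthogonal limits have appeared, which takes $O(\log 2K)$ slices in expectation.

\end{document}
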